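# An Oblivious VC-Theorem with Few Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the VC-Theorem, $O(d/\epsilon^2)$ random points of a finite set $X$ form an $\epsilon$-approximation, with constant probability, for any given class of VC-dimension $d$. The points are drawn with no knowledge of the class. We ask how many random bits such a draw requires. The standard derandomizations use on the order of $d\log|X|$ bits or more, and a generator chosen at random cannot do better.

We give an explicit generator that keeps the sample size $O(d/\epsilon^2)$ and uses only $\log|X|+O(d\log\frac d\epsilon)$ bits. Equivalently, there is a fixed list of $|X|\cdot(d/\epsilon)^{O(d)}$ samples such that, for every class of VC-dimension $d$, most of the samples are $\epsilon$-approximations. We also show that $\log|X|+(d-5)\log\frac1\epsilon-O(d)$ bits are necessary for samples of this size. The second term of our bound is therefore optimal up to a constant factor when $d\ge6$ and $\epsilon$ is at most a small constant and polynomially small in $d$.

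## 1 Introduction

The VC-Theorem says that one small random sample estimates the bias of every function in a class at once. For a class $\mathcal C$ of Boolean functions on a finite set $X$ and a multiset $S$ of points of $X$, write

$$\mathrm{err}_{\mathcal C}(S)=\max_{c\in\mathcal C}\Big|\Pr_{x\sim S}[c(x)=1]-\Pr_{x\sim X}[c(x)=1]\Big|.$$

We call $S$ an $\epsilon$-approximation for $\mathcal C$ if $\mathrm{err}_{\mathcal C}(S)\le\epsilon$.

**Theorem 1.1 (VC-Theorem [VC71, Tal94, LLS01]).** *If $\mathcal C$ has VC-dimension at most $d$, then $O(d/\epsilon^2)$ independent uniform points of $X$ form an $\epsilon$-approximation for $\mathcal C$ with probability at least $3/4$.*

Explicit versions of this theorem replace randomness by information about $\mathcal C$. Chazelle and Matoušek [CM96] find an $\epsilon$-approximation in time $|X|\cdot(d/\epsilon)^{O(d)}$, given a *subsystem oracle* that lists the labelings $\mathcal C$ induces on a subset. Chattopadhyay, Klivans and Kothari [CKK12] do without the oracle when $\mathcal C$ is approximated by low-degree polynomials, by constructing functions that are hard for $\mathcal C$ on arbitrary domains. Theorem 1.1 itself uses no information about $\mathcal C$ other than $d$. We ask how explicit it can be made while keeping this property.

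**Question 1.** *How many random bits does the VC-Theorem need if the sampler knows only $|X|$, $d$ and $\epsilon$? Equivalently, how short can a list of samples be if, for every class of VC-dimension $d$, most of its members are $\epsilon$-approximations?*

There are two standard approaches.

- **Averaging samplers** [BR94, RVW00, XZ24] handle a single function with failure probability $\delta$ using $\log|X|+O(\log\frac1\delta)$ bits, which is essentially optimal [CEG95]. A class may have $(|X|/d)^d$ members, so a union bound costs about $d\log(|X|/d)$ bits.
- **Bounded independence** was applied to range spaces by Goodrich and Ramos [GR97], and recently to axis-parallel boxes by Suzuki [Suz26]. However, $d$-wise independent points already require $d\log|X|$ bits.

On large domains both approaches give lists of length $|X|^{\Omega(d)}$. We know of no earlier bound, even a non-explicit one, in which the exponent of $|X|$ is independent of $d$.

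### 1.1 Our Contributions

We show that the exponent can be $1$. Apart from the bits needed to name a single point, the cost of the whole sample does not depend on the domain.

**Theorem 1.2 (Oblivious VC-Theorem).** *For every finite set $X$, every $d\ge1$ and every $0<\epsilon\le\frac12$, there is a generator that uses*

$$\log|X|+O\Big(d\log\frac d\epsilon\Big)$$

*random bits and outputs a multiset $S$ of $O(d/\epsilon^2)$ points of $X$ with the following property. For every class $\mathcal C$ on $X$ of VC-dimension at most $d$, $S$ is an $\epsilon$-approximation for $\mathcal C$ with probability at least $3/4$. The index of each point of $S$ is computable in time $\mathsf{poly}(\log|X|,d,\log\frac1\epsilon)$.*

Enumerating the seeds gives a deterministic statement.

**Corollary 1.3 (A Universal List of Linear Length).** *Given only $|X|$, $d$ and $\epsilon$, one can construct a list of $|X|\cdot(d/\epsilon)^{O(d)}$ samples of size $O(d/\epsilon^2)$ such that, for every class of VC-dimension at most $d$, at least $3/4$ of them are $\epsilon$-approximations. The construction takes deterministic time $|X|\cdot(d/\epsilon)^{O(d)}\cdot\mathsf{polylog}|X|$.*

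We also recover the usual dependence of the sample size on the failure probability.

**Corollary 1.4 (High Probability).** *Let $0<\delta\le\frac12$ and $k=d+\lceil\log\frac1\delta\rceil$. Success probability $1-\delta$ can be achieved with $O(k/\epsilon^2)$ points and $\log|X|+O(k\log\frac k\epsilon)$ random bits, in time $\mathsf{poly}(\log|X|,k,\frac1\epsilon)$.*

With $k=\log\frac1\delta$, these are the parameters that Xun and Zuckerman [XZ24, Theorem 2] obtain for a single function.

**Remark 1.1.** Our results apply to halfspaces in $\mathbb R^n$ with $d=n+1$. They do not settle the open problem of [CKK12], which asks for a single $\epsilon$-approximation for halfspaces in deterministic polynomial time.

### 1.2 Our Contributions: Lower Bounds

Both terms in Theorem 1.2 are needed.

**Theorem 1.5.** *Let $d\ge2$, $\epsilon\le\frac1{16}$ and $N\le\epsilon|X|$. Suppose a list of $L$ samples of size $N$ is such that, for every class of VC-dimension at most $d$, at least $3/4$ of them are $\epsilon$-approximations. Then*

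$$L\ \ge\ \frac{\epsilon|X|}{N^2}\Big(\frac1{16\epsilon}\Big)^d.$$

For $N=O(d/\epsilon^2)$ this says that $\log|X|+(d-5)\log\frac1\epsilon-O(d)$ bits are necessary. So if $d\ge6$, and $\epsilon$ is below both a small constant and $d^{-\gamma}$ for a fixed $\gamma>0$, the answer to Question 1 on large domains is

$$\log|X|+\Theta\Big(d\log\frac1\epsilon\Big).$$

For small constant $\epsilon$ a gap remains: the second term lies between $\Omega(d)$ and $O(d\log d)$.

Unusually for a pseudorandom object, the generator of Theorem 1.2 is far better than a random one.

**Proposition 1.6 (Random Lists Fail).** *Let $N\le|X|/2$ and $L\le\frac1{100}(|X|/N^2)^d$. Form $L$ samples of size $N$ from independent uniform points. With probability at least $0.9$, there is a class of VC-dimension at most $d$ for which at least $90\%$ of the samples have error at least $1/2$.*

### 1.3 Our Approach

The class may depend on the generator. In particular, it may consist of the generator's own outputs. These outputs must therefore overlap enough to have VC-dimension greater than $d$, which the members of a short random list do not.

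Our first step uses the Nisan–Wigderson generator [NW94], with the seed selecting the hard function as in Trevisan's extractor [Tre01]. If some $c\in\mathcal C$ distinguishes the sample from uniform, the hybrid argument produces a small domain on which $c$ predicts the hard function. There are few such domains. Sauer's Lemma can be applied on each of them separately, so we never count the labelings of $X$ itself.

To get the right dependence on $\epsilon$, the hard function must come from a code of very large distance whose restrictions to small subcubes have short descriptions. We use univariate polynomials that also have low degree as multivariate polynomials over a subfield. The pattern of exponents is the one familiar from [PV05, GUV09]. This step gives seed length $O(\log|X|+d\log\frac d\epsilon)$.

Our second step reduces the coefficient of $\log|X|$ to $1$. After a random shift, each individual point of a sample is independent of the seed that produced it. That seed can then be reused to sample further coordinates. This is in the spirit of block-source extraction [NZ96] and the zig-zag product [RVW00]. A recursion reuses all but $O(d\log\frac d\epsilon)$ of the bits.

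## 2 Preliminaries

Logarithms are to base $2$, and all implied constants are absolute. Boolean functions take values in $\{0,1\}$ and are identified with sets. We fix $d\ge1$, and call a class of VC-dimension at most $d$ a *$d$-class*.

**Fact 2.1.** *If $\mathcal C$ is a $d$-class on $X$ and $\Phi:Y\to X$ is any map, then $\{c\circ\Phi:c\in\mathcal C\}$ is a $d$-class on $Y$. It has at most $\sum_{i\le d}\binom{|Y|}{i}\le(|Y|+1)^d$ members.*

Indeed, $\Phi$ maps a shattered set injectively onto a shattered set. The count is Sauer's Lemma [Sau72].

### 2.1 Samplers

**Definition 2.2 (Sampler).** A *sampler for $X$* with seed length $r$ and index set $Y$ is a map $G:\{0,1\}^r\times Y\to X$. Its *size* is $|Y|$, and $G(\sigma)$ denotes the multiset $\{G(\sigma;y):y\in Y\}$. The sampler has *error $\epsilon$* if $\mathbb E_\sigma[\mathrm{err}_{\mathcal C}(G(\sigma))]\le\epsilon$ for every $d$-class $\mathcal C$ on $X$. It is *explicit* if $G(\sigma;y)$ is computable in time $\mathsf{poly}(\log|X|,d,\log\frac1\epsilon)$.

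These samplers compose in the same way as ordinary ones [BR94].

**Lemma 2.3 (Composition).** *Let $G$ be a sampler for $X$ with index set $Y$ and error $\epsilon_1$. Let $H$ be a sampler for $Y$ with index set $Z$ and error $\epsilon_2$. Then $(\sigma,\tau;z)\mapsto G(\sigma;H(\tau;z))$ is a sampler for $X$ with index set $Z$ and error $\epsilon_1+\epsilon_2$.*

*Proof.* For fixed $\sigma$, the functions $y\mapsto c(G(\sigma;y))$ form a $d$-class on $Y$. Apply the guarantee of $H$ to this class, use the triangle inequality, and average over $\sigma$. □

The next lemma lets us assume that the domain is a cube.

**Lemma 2.4 (Rounding).** *Every finite $X$ has a sampler with empty seed, error $\epsilon$ and index set $\{0,1\}^\ell$, where $\ell=\lceil\log(|X|/\epsilon)\rceil$.*

*Proof.* Reduce the index modulo $|X|$. The result is within statistical distance $|X|/2^\ell$ of uniform. □

### 2.2 Sampling from a Small Domain

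Once the domain is small, bounded independence becomes affordable. The following lemma combines standard arguments, and we do not count it among our contributions. A proof is given in Appendix A.

**Lemma 2.5.** *Let $S$ consist of $N\ge4d$ uniform points of $X$ that are $4d$-wise independent. For every $d$-class $\mathcal C$,*

$$\big(\mathbb E[\mathrm{err}_{\mathcal C}(S)^{4d}]\big)^{1/(4d)}=O\big(\sqrt{d/N}\big).$$

If $X=\{0,1\}^a$, such points can be generated explicitly from $4d\cdot\max(a,\lceil\log N\rceil)$ bits. One evaluates a random polynomial of degree less than $4d$ over a field of characteristic $2$ and truncates the values.

## 3 Samplers from Hard Functions

In this section we obtain seed length $O(\log|X|+d\log\frac d\epsilon)$. Let $b\ge1$ be an integer and let $w$ be a positive multiple of $20b$. Put

$$\Sigma=\{0,1\}^w,\qquad Q=2^w,\qquad q=Q^8,\qquad m=20b,\qquad D=2^{10b},\qquad g=2^{4b}.$$

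We view a point of the domain as a string of blocks from $\Sigma$. The main step reduces the number of blocks by a factor of order $g$.

**Theorem 3.1.** *If $t\ge1$ and $8(t+d)\le D$, there is a sampler for $\Sigma^t$ with seed length $8wD$, index set $\Sigma^{8200\lceil t/g\rceil}$ and error $(t+1)/Q$. Each point is computable in time $\mathsf{poly}(D,w)$.*

### 3.1 The Hard Functions

Let $\mathbb F$ be the field of size $q$, and let $\mathbb K$ be its subfield of size $h=q^{1/m}$. Fix a basis $e_1,\dots,e_m$ of $\mathbb F$ over $\mathbb K$, which identifies $\mathbb F$ with $\mathbb K^m$. Let $\mathcal P$ be the set of the $q^D$ polynomials

$$f(z)=\sum_{I\subseteq\{0,\dots,10b-1\}}a_I\prod_{i\in I}z^{h^i},\qquad a_I\in\mathbb F.$$

**Lemma 3.2.**

1. *Distinct members of $\mathcal P$ agree on at most a $Q^{-4}$ fraction of $\mathbb F$.*
2. *Choose at most $b$ coordinates of $z\in\mathbb K^m$ to be free, and fix the others arbitrarily. As a function of the free coordinates, any $f\in\mathcal P$ is specified by at most $2^{5b}$ elements of $\mathbb F$.*

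*Proof.* The exponents $\sum_{i\in I}h^i$ are distinct and smaller than $h^{10b}=Q^4$. A nonzero difference of two members therefore has fewer than $Q^4$ roots among the $Q^8$ field elements.

For the second part, write $z=\sum_pz_pe_p$ with $z_p\in\mathbb K$. Then $z^{h^i}=\sum_pz_pe_p^{h^i}$ is linear in the coordinates. Hence the restriction is a polynomial over $\mathbb F$ of total degree at most $10b$ in at most $b$ variables. It has at most $\binom{11b}{b}\le(11e)^b\le2^{5b}$ coefficients. □

Fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F\to\Sigma$, and define $\varphi_f:\mathbb F^2\to\Sigma$ by $\varphi_f(z,v)=\pi(v f(z))$. We say that a test $T:\mathbb F^2\times\Sigma\to\{0,1\}$ *predicts* $f$ if

$$\Big|\mathbb E_{z,v}\,T(z,v,\varphi_f(z,v))-\mathbb E_{z,v,s}\,T(z,v,s)\Big|>\frac1Q.$$

Otherwise $f$ is *hard* for $T$. The usual proof of the Johnson bound shows that almost every $f$ is hard.

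**Lemma 3.3.** *A test predicts at most $2Q^3$ members of $\mathcal P$.*

*Proof.* Take inner products with respect to the uniform distribution on $\mathbb F^2\times\Sigma$. Let $U_f(z,v,s)=Q\cdot\mathbf 1[\varphi_f(z,v)=s]-1$. The difference displayed above equals $\langle T,U_f\rangle$.

Suppose $f$ and $f'$ agree on a fraction $\eta$ of $\mathbb F$. Then $\varphi_f$ and $\varphi_{f'}$ agree with probability $\eta+(1-\eta)/Q$, so $\langle U_f,U_{f'}\rangle=\eta(Q-1)$. This is at most $Q$ when $f=f'$, and lies in $[0,Q^{-3}]$ otherwise.

Suppose $T$ predicts $M\ge1$ polynomials. Summing over them with suitable signs and using $\|T\|_2\le1$, we get

$$M/Q<\Big\|\sum_f\pm U_f\Big\|_2\le\sqrt{MQ+M^2Q^{-3}}.$$

Since $Q\ge2$, this gives $M<2Q^3$. □

### 3.2 The Generator

We need a combinatorial design, as in [NW94].

**Lemma 3.4.** *In time $\mathsf{poly}(D)$ one can find strings $\alpha_1,\dots,\alpha_g\in[1024]^m$, any two of which agree in fewer than $b$ positions.*

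*Proof.* Choose the strings greedily. Each choice excludes at most a $\binom{20b}{b}1024^{-b}\le(20e/1024)^b<1/g$ fraction of all strings. □

The seed of the generator is a uniform $f\in\mathcal P$, which takes $8wD$ bits. Divide the $t$ output blocks into $\lceil t/g\rceil$ consecutive groups of at most $g$ blocks. Each group has its own index

$$(y,v)\in\mathbb K^{m\times1024}\times\mathbb F,$$

which occupies $8\cdot1025=8200$ blocks. For $\alpha\in[1024]^m$, write $y[\alpha]=(y_{p,\alpha(p)})_{p\le m}\in\mathbb K^m=\mathbb F$. The $j$-th output block of the group is

$$\varphi_f(y[\alpha_j],v).$$

A representation $\mathbb F=\mathbb F_2[\theta]$ can be found deterministically in time $\mathsf{poly}(w)$ [Sho90]. The subfield $\mathbb K$ is the kernel of the $\mathbb F_2$-linear map $z\mapsto z^h-z$, and we may take $e_p=\theta^{p-1}$. So each point is computable in time $\mathsf{poly}(D,w)$.

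*Proof of Theorem 3.1.* Fix a $d$-class $\mathcal C$ on $\Sigma^t$. Call $f$ *bad* if its sample has error greater than $t/Q$. It suffices to show that at most $q^{D-1}$ seeds are bad.

Let $f$ be bad, as witnessed by $c\in\mathcal C$. Let $H_i$ be the distribution whose first $i$ blocks come from the generator on a uniform index, and whose other blocks are independent and uniform. For some $i\in[t]$,

$$|\mathbb E\,c(H_i)-\mathbb E\,c(H_{i-1})|>1/Q.$$

Say that block $i$ is the $j$-th block of its group, and let $(y,v)$ be the index of that group. By averaging, the inequality survives some fixing of the blocks after $i$, the indices of all other groups, and the entries of $y$ that do not occur in $z=y[\alpha_j]$.

After this fixing, the point given to $c$ is a function $\Phi(z,v,s)$, where $s$ is the value of block $i$. Under $H_i$ we have $s=\varphi_f(z,v)$, and under $H_{i-1}$ the block $s$ is uniform. Thus the test $c\circ\Phi$ predicts $f$.

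The map $\Phi:\mathbb F^2\times\Sigma\to\Sigma^t$ depends on $f$, but it has a short description:

- Block $i$ equals $s$.
- For $j'<j$, the $j'$-th block of the same group equals $\pi(vf_{j'}(z))$, where $f_{j'}(z)=f(y[\alpha_{j'}])$. The only free coordinates of $y[\alpha_{j'}]$ are the fewer than $b$ positions where $\alpha_{j'}$ and $\alpha_j$ agree. By Lemma 3.2, $f_{j'}$ is specified by at most $2^{5b}$ field elements.
- Every other block is constant.

So $\Phi$ belongs to a family, depending on neither $f$ nor $c$, of at most

$$t\cdot Q^t\cdot q^{g2^{5b}}\le q^{t+2^{9b}}$$

maps. For each map in this family, Fact 2.1 shows that $\mathcal C$ gives rise to at most $(q^2Q+1)^d\le q^{3d}$ distinct tests $c\circ\Phi$. By Lemma 3.3, each test predicts at most $2Q^3\le q$ polynomials. The number of bad seeds is therefore at most

$$q^{\,2^{9b}+t+3d+1}\le q^{D-1},$$

because $2^{9b}\le D/2$ and $t+3d+2\le4(t+d)\le D/2$. □

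Three applications of Theorem 3.1 make the domain small enough for Lemma 2.5. Put

$$\lambda(\epsilon)=d\lceil\log(d/\epsilon)\rceil,$$

and let $N(\epsilon)$ be the least power of two that is at least $C_0d/\epsilon^2$, for a sufficiently large absolute constant $C_0$.

**Corollary 3.5.** *For all $\ell\ge1$ and $\epsilon\le\frac12$, there is an explicit sampler for $\{0,1\}^\ell$ with error $\epsilon/4$, size $N(\epsilon)$ and seed length $O(\ell+\lambda(\epsilon))$.*

*Proof.* Let $w_0=\lceil\log(48d\ell/\epsilon)\rceil$ and $t=\lceil\ell/w_0\rceil$. Let $b$ be the least integer with $b\ge15$ and $2^{10b}\ge8(t+d)$. Let $w$ be the least multiple of $20b$ with $w\ge w_0$. Then $D=O(t+d)$ and $w=O(w_0)$. Since $tw\ge\ell$, it suffices to sample from $\Sigma^t$ and discard the surplus bits.

If the current number of blocks is $t'>g$, Theorem 3.1 reduces it to

$$8200\lceil t'/g\rceil\le2^{15}t'/g\le t'/2^{3b}.$$

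As $t\le2^{10b}$, at most two applications leave at most $g$ blocks, and one more leaves $8200$ blocks. We compose these samplers by Lemma 2.3. The result has error at most $3(t+1)/Q\le\epsilon/8$, an index of $O(w_0)$ bits, and seed length $O(wD)=O(\ell+dw_0)$.

Now compose with $N(\epsilon)$ indices that are $4d$-wise independent. By Lemma 2.5, this adds $\epsilon/8$ to the error and $O(dw_0)$ to the seed length. Finally, $d\log\ell\le\ell+d\log d$, so $dw_0=O(\ell+\lambda(\epsilon))$. □

## 4 Lists of Length Linear in $|X|$

Corollary 3.5 gives a list of length $\mathsf{poly}(|X|)\cdot(d/\epsilon)^{O(d)}$. We now make the length linear in $|X|$.

**Definition 4.1 (Padded Sampler).** A sampler $G$ for $\{0,1\}^\ell$ is *padded with overhead $s$* if its seed is a pair $(p,\kappa)\in\{0,1\}^\ell\times\{0,1\}^s$, and $p\mapsto G(p,\kappa;y)$ is a bijection for every $\kappa$ and $y$.

Any sampler $G$ with seed length $s$ yields the padded sampler $p\oplus G(\kappa;y)$ with overhead $s$. The error does not increase, since a translate of a $d$-class is a $d$-class. Also, if $G$ in Lemma 2.3 is padded, then so is the composition, and its overhead grows by the seed length of $H$. Overhead can always be increased by adding unused bits.

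### 4.1 Reusing the Seed

The next lemma concatenates two samplers while paying the overhead of only the second.

**Lemma 4.2.** *For $i=1,2$, let $G_i$ be a padded sampler for $\{0,1\}^{\ell_i}$ with overhead $s_i$, index set $Y_i$ and error $\epsilon_i$. If $s_1\le\ell_2+s_2$, there is a padded sampler for $\{0,1\}^{\ell_1+\ell_2}$ with overhead $s_2$, index set $Y_1\times Y_2$ and error $\epsilon_1+\epsilon_2$.*

*Proof.* We may assume that $s_1=\ell_2+s_2$. On seed $(p_1,p_2,\kappa)$ and index $(y_1,y_2)$, output the pair

$$x_1(y_1)=G_1\big(p_1,(p_2,\kappa);y_1\big),\qquad x_2(y_2)=G_2(p_2,\kappa;y_2).$$

Given $\kappa$ and the index, $x_2$ determines $p_2$, and then $x_1$ determines $p_1$. So this sampler is padded.

Let $u_1,u_2$ be uniform in the two cubes. For every seed, the error of the sample for a $d$-class $\mathcal C$ is at most

$$\begin{aligned}&\mathbb E_{y_1}\max_{c}\big|\mathbb E_{y_2}c(x_1(y_1),x_2(y_2))-\mathbb E_{u_2}c(x_1(y_1),u_2)\big|\\+\;&\mathbb E_{u_2}\max_c\big|\mathbb E_{y_1}c(x_1(y_1),u_2)-\mathbb E_{u_1}c(u_1,u_2)\big|.\end{aligned}$$

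In the first term, fix $y_1$. Since $G_1$ is padded, $x_1(y_1)$ is independent of $(p_2,\kappa)$. After conditioning on $x_1(y_1)$, the seed of $G_2$ is still uniform, and the functions $c(x_1(y_1),\cdot)$ form a fixed $d$-class. So the first term has expectation at most $\epsilon_2$.

In the second term, fix $u_2$. The functions $c(\cdot,u_2)$ form a fixed $d$-class, and the seed of $G_1$ is uniform. So the second term has expectation at most $\epsilon_1$. □

### 4.2 The Recursion

By Corollary 3.5, there is an absolute integer $A\ge1$ such that the following explicit samplers exist for every $\epsilon\le\frac12$. Each has error $\epsilon/4$ and size $N(\epsilon)$.

- **(i)** For every $a\ge1$, a sampler for $\{0,1\}^a$ with seed length $A(a+\lambda(\epsilon))$.
- **(ii)** A sampler for a set of size $N(\epsilon/2)N(\epsilon)$ with seed length $A\lambda(\epsilon)$.

Put $B=2A(A+2)$.

**Theorem 4.3.** *For all $\ell\ge1$ and $\epsilon\le2^{-2A}$, there is an explicit padded sampler for $\{0,1\}^\ell$ with overhead $B\lambda(\epsilon)$, size $N(\epsilon)$ and error $\epsilon$.*

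*Proof.* We use induction on $\ell$, simultaneously for all $\epsilon$. Write $\lambda=\lambda(\epsilon)$ and $a=(2A+2)\lambda$, so that $A(a+\lambda)=(B-A)\lambda$. If $\ell\le a$, we pad sampler (i) for $\{0,1\}^\ell$ and are done.

Otherwise, let $G_2$ be the padded version of sampler (i) for $\{0,1\}^a$. It has overhead $(B-A)\lambda$ and error $\epsilon/4$. Let $G_1$ be the sampler for $\{0,1\}^{\ell-a}$ with error $\epsilon/2$ given by induction. Its overhead is $B\lambda(\epsilon/2)=B(\lambda+d)$.

Since $\epsilon\le2^{-2A}$, we have $\lambda\ge2Ad$. Hence

$$a+(B-A)\lambda=B\lambda+(A+2)\lambda\ge B(\lambda+d).$$

Lemma 4.2 therefore gives a padded sampler for $\{0,1\}^\ell$ with overhead $(B-A)\lambda$, size $N(\epsilon/2)N(\epsilon)$ and error $3\epsilon/4$. Composing it with sampler (ii) gives overhead $B\lambda$, size $N(\epsilon)$ and error $\epsilon$.

Computing a point takes one evaluation of (i), one evaluation of (ii) and one recursive call. The depth is at most $\ell$, so every error parameter is at least $\epsilon2^{-\ell}$. The total time is $\mathsf{poly}(\ell,d,\log\frac1\epsilon)$. □

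*Proof of Theorem 1.2.* Compose Lemma 2.4 with Theorem 4.3, both with error $\min(\epsilon/8,2^{-2A})$. The seed length is $\log|X|+O(d\log\frac d\epsilon)$, the size is $O(d/\epsilon^2)$, and the expected error is at most $\epsilon/4$. Markov's inequality completes the proof. □

For Corollary 1.4 we use the averaging sampler of [RVW00], in the form stated in [XZ24, Theorem 11]. For $0<\delta'\le\eta<1$, it efficiently generates $\mathsf{poly}(\frac1\eta,\log\frac1{\delta'})$ points of $\{0,1\}^r$ from $r+O(\log\frac1{\delta'})$ bits. For every function $F:\{0,1\}^r\to[0,1]$, the average of $F$ over these points is within $\eta$ of $\mathbb E F$ with probability at least $1-\delta'$.

*Proof of Corollary 1.4.* Take a sampler $G$ for $X$ as above, with expected error $\epsilon/8$. Choose seeds for $G$ using the averaging sampler with $\eta=\epsilon/8$ and $\delta'=\min(\delta/2,\eta)$. Apply its guarantee to $F(\sigma)=\mathrm{err}_{\mathcal C}(G(\sigma))$. With probability at least $1-\delta/2$, the multiset union of the resulting samples has error at most $\epsilon/4$.

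This union has $\mathsf{poly}(k/\epsilon)$ points. Round its index set to a cube by Lemma 2.4, adding $\epsilon/4$ to the error. Then draw $O(k/\epsilon^2)$ indices that are $4k$-wise independent, using $O(k\log\frac k\epsilon)$ bits. By Lemma 2.5 with $k$ in place of $d$, we can make the $4k$-th moment of the added error at most $(\epsilon/4)^{4k}$. The added error then exceeds $\epsilon/2$ with probability at most $2^{-4k}\le\delta/2$. □

**Comparison with Chazelle–Matoušek.** The length of our list has the same form, $|X|\cdot(d/\epsilon)^{O(d)}$, as the running time in [CM96]. Their algorithm inspects the class and returns one set. Ours never inspects the class, and Theorem 1.5 shows that it must then return a list. When $|X|$ is a power of two, Theorem 4.3 gives a list in which every point occurs equally often, namely $(d/\epsilon)^{O(d)}$ times. For fixed $d$ and $\epsilon$, the list is thus a bipartite graph of bounded degree.

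## 5 Lower Bounds

In both proofs we build the class out of the samples themselves. Write $n=|X|$, and let $S_1,\dots,S_L$ be the samples.

*Proof of Proposition 1.6.* Call a sample *isolated* if it shares fewer than $d$ distinct points with every other sample. A given sample fails to be isolated with probability at most $L\binom Nd(N/n)^d\le1/100$. By Markov's inequality, with probability at least $0.9$, at least $90\%$ of the samples are isolated.

Let $\mathcal C$ consist of the supports of the isolated samples. Shattering $d+1$ points would require two members of $\mathcal C$ with $d$ common points, so $\mathcal C$ is a $d$-class. An isolated sample has error at least $1-N/n\ge1/2$ on its own support. □

In a general list the samples may overlap heavily. We reduce the overlaps by thinning each sample at random.

*Proof of Theorem 1.5.* Let $K=LN/(\epsilon n)$ and $p=16\epsilon$. Suppose that the claimed bound fails, so that $NKp^d<1$. Let $\mu_i$ be the uniform distribution on the multiset $S_i$.

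Let $H$ be the set of points that belong to more than $K$ samples. Then $|H|\le\epsilon n$. The class consisting of $H$ and all singletons has VC-dimension at most $2$, so at least $3L/4$ of the samples are $\epsilon$-approximations for it. Call these samples *regular*. Since $1/n\le\epsilon$, a regular sample satisfies $\mu_i(H)\le2\epsilon$ and $\mu_i(x)\le2\epsilon$ for every $x$.

Form $R_i$ by keeping each distinct point of $S_i\setminus H$ with probability $p$, independently over all points and all $i$. Each $R_i$ has density at most $N/n\le\epsilon$ in $X$. If $S_i$ is regular, then $\mu_i(R_i)$ has mean at least $p(1-2\epsilon)\ge14\epsilon$ and variance at most $p\sum_x\mu_i(x)^2\le32\epsilon^2$. By Chebyshev's inequality,

$$\Pr[\mu_i(R_i)\le2\epsilon]\le\frac{32}{144}=\frac29.$$

Next, fix $W\subseteq X\setminus H$ with $|W|=d+1$. If $\{R_1,\dots,R_L\}$ shatters $W$, there are distinct indices $i_x$, one for each $x\in W$, with $W\setminus\{x\}\subseteq R_{i_x}$. Each index has at most $K$ possible values. For fixed distinct indices these events are independent, and each has probability at most $p^d$. So $W$ is shattered with probability at most $(Kp^d)^{d+1}$.

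Call $i$ *clean* if $S_i\setminus H$ contains no shattered set of size $d+1$. Then

$$\Pr[i\text{ is not clean}]\le\binom N{d+1}(Kp^d)^{d+1}\le\frac1{(d+1)!}\le\frac16.$$

Consider the indices $i$ that are regular, clean and satisfy $\mu_i(R_i)>2\epsilon$. Their expected fraction is at least $\frac34(1-\frac29-\frac16)>\frac14$. Fix an outcome in which their fraction exceeds $\frac14$, and let $\mathcal C=\{R_i:i\text{ is clean}\}$.

A set shattered by $\mathcal C$ is contained in some clean $R_i$, so it has at most $d$ points. Thus $\mathcal C$ is a $d$-class. More than a quarter of the samples have error greater than $\epsilon$ for it, which is a contradiction. □

## A Bounded Independence

The proof is a chaining argument with moments in place of exponential tails, as is done for boxes in [Suz26]. The finest scale is handled by a count in the style of [CS89]. We use two standard facts.

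- **Haussler's packing bound** [Hau95]. For $0<\delta\le1$, a subfamily of a $d$-class whose pairwise symmetric differences have density greater than $\delta$ has at most $e(d+1)(2e/\delta)^d\le(30/\delta)^d$ members.
- **Bernstein's inequality, in moment form.** A sum of independent centered random variables, each bounded by $2$ in absolute value and with total variance $V$, has $L^k$ norm $O(\sqrt{kV}+k)$. For even $k$ the same holds under $k$-wise independence, because the $k$-th moment is unchanged.

*Proof of Lemma 2.5.* Let $k=4d$ and $J=\lfloor\log(N/k)\rfloor$. Let $\mu$ be the uniform measure on $X$, and let $\mu_S$ be the empirical measure of $S=(x_1,\dots,x_N)$. The distance between two sets is the $\mu$-measure of their symmetric difference.

For $0\le j\le J$, choose a maximal $P_j\subseteq\mathcal C$ with pairwise distances greater than $2^{-j}$. Then $|P_j|^{1/k}\le3\cdot2^{j/4}$. Assign to each $c\in\mathcal C$ a nearest $c_J\in P_J$, and to each member of $P_j$ with $j\ge1$ a nearest parent in $P_{j-1}$. This gives a chain $c_J,\dots,c_0$. Put $c_{-1}=0$.

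There are at most $|P_j|$ differences $\Delta=c_j-c_{j-1}$. Each satisfies $|\Delta|\le1$ and $\mathbb E_\mu\Delta^2\le2^{1-j}$. Since $2^{-j}\ge k/N$, Bernstein's inequality gives $\|(\mu_S-\mu)(\Delta)\|_k=O(\sqrt{k2^{-j}/N})$. Bounding the $k$-th power of a maximum by the sum of the $k$-th powers, we obtain

$$\Big\|\max_c|(\mu_S-\mu)(c_J)|\Big\|_k\le\sum_{j=0}^J|P_j|^{1/k}\cdot O\big(\sqrt{k2^{-j}/N}\big)=O\big(\sqrt{d/N}\big).$$

It remains to handle $\mathcal E=\{c\,\triangle\,c_J:c\in\mathcal C\}$. Its members have measure at most $2k/N$. Let $Z=\max_{E\in\mathcal E}|\{i:x_i\in E\}|$. Replacing $c_J$ by $c$ changes the deviation by at most $(Z+2k)/N$, so it suffices to prove that $\|Z\|_k=O(\sqrt{dN})$.

By Sauer's Lemma, $\mathcal E$ has at most $T=|P_J|(eN/d)^d$ traces on any $N$ points, and $T^{1/k}=O(\sqrt{N/d})$. Let $\beta$ be the probability that $k$ independent uniform points lie in a common member of $\mathcal E$.

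Draw fully independent uniform points $z_1,\dots,z_N$. Call a $k$-set $I\subseteq[N]$ *caught* if some $E\in\mathcal E$ contains $z_i$ for all $i\in I$, and for at most $5k$ indices in total. Each $I$ is caught with probability at least $\beta/2$. To see this, choose $E$ as a function of $(z_i)_{i\in I}$, and apply Markov's inequality to the number of other points in $E$, whose mean is at most $2k$. On the other hand, at most $2^{5k}T$ sets are ever caught. Therefore $\beta\binom Nk\le2^{5k+1}T$.

The points of $S$ are $k$-wise independent, so $\mathbb E\binom Zk\le\beta\binom Nk$. Since $(Z/k)^k\le1+\binom Zk$, we conclude that

$$\|Z\|_k\le k\,(1+2^{5k+1}T)^{1/k}=O(\sqrt{dN}).\qquad\square$$
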